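\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ran}{\operatorname{ran}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bt}{\boldsymbol{\theta}}

\title{An Optimal Modified Reference Prior for the Generalized Gamma Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramos and Louzada modified a reference prior for the generalized gamma distribution so that its posterior is proper. We give a modification whose posterior is proper and which is also asymptotically optimal, over the whole parameter space, for the Kullback--Leibler criterion behind reference analysis. Conditionally on a fixed training sample, the maximal information and the minimax predictive risk for $n$ observations are both $\frac32\log n+\log\log n+c+o(1)$, with $c$ explicit, and the new prior attains this value. In comparison, the maximal risk of the Ramos--Louzada prior grows at least linearly in $n$, and every power-law prior with a proper posterior misses the coefficient $\frac32$. We also determine exactly which bounds on the risk can be achieved by priors that do not depend on $n$.
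\end{abstract}

\section{Introduction}

The generalized gamma (GG) distribution of Stacy (1962) has a scale parameter $\mu$ and two shape parameters $\phi$ and $\alpha$. It is a standard lifetime model, since it contains the gamma and Weibull distributions and has the log-normal distribution as a limit (Prentice, 1974). At the opposite end, as $\phi\to0$, it approaches a non-regular model with an unknown endpoint. These two limits make objective Bayesian inference difficult.

Ramos \& Louzada (2014) found improper posteriors under several objective priors. Their main result (Theorem 3.8) is that the posterior is proper under
\begin{equation}\label{piM}
\pi_M(\phi,\mu,\alpha)\propto \mu^{-1}\alpha^{\frac12-\frac{2\alpha}{1+\alpha}}\sqrt{\psi'(\phi)},
\end{equation}
where $\psi$ is the digamma function and the exponent of $\alpha$ was chosen to secure integrability. Ramos et al.\ (2017) proposed a hybrid of Jeffreys and reference priors. The most general result known to us is that of Ramos et al.\ (2023), who characterized propriety for product priors with power-law tails. In particular, the Jeffreys posterior is improper for every sample size. These results leave many usable priors, and do not say whether any of them achieves what a reference prior is meant to achieve.

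A reference prior should maximize the expected information supplied by the data (Bernardo, 1979). Clarke \& Barron (1990, 1994) solved this problem, and the dual minimax problem, on compact subsets of regular models. For location-scale families with a known shape, Liang \& Barron (2004) conditioned on a training sample and proved that the right Haar prior is minimax. Related conditional criteria were studied by Clarke \& Yuan (2004), Sweeting et al.\ (2006) and Harremo\"es (2013). Xie \& Barron (1997) handled the boundary of the multinomial model by adding prior mass near it, in a way that depends on the sample size; see also Watanabe \& Roos (2015) and Takeuchi \& Barron (2024). We borrow both the conditioning and the added mass. The theorems of these papers do not cover the full GG family.

Our main result, Theorem \ref{main}, strengthens the conclusion of Ramos \& Louzada (2014) from propriety to propriety together with optimality. We give an explicit prior whose posterior is proper as soon as two observations differ. Its maximal risk in predicting observations $3,\dots,n$ from the first two is
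\[
\frac32\log\frac{n}{2\pi e}+\log\log n+\frac12\log\Big(\frac{\pi^2}{6}-1\Big)+2+\gamma-\log 2+o(1),
\]
where $\gamma$ is Euler's constant. No procedure, Bayesian or not, does better, and the same expression is the maximal information. The term $\log\log n$ does not occur for compact regular models. It comes from the limit $\phi\to0$. The maximal risk of $\pi_M$ is at least a positive multiple of $n$, and that of each prior covered by the propriety theorem of Ramos et al.\ (2023) is eventually above $(\frac32+\epsilon)\log n$ for some $\epsilon>0$.

Section 2 collects the properties of the GG distribution that we need. Section 3 treats propriety, bounds the risk and the information, examines the earlier priors, and ends with the new prior. Section 4 discusses the scope of the results.

\section{Generalized Gamma Distribution}

For $\bt=(\phi,\mu,\alpha)\in(0,\infty)^3$, the GG density is
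\[
f(t|\bt)=\frac{\alpha}{\Gamma(\phi)}\mu^{\alpha\phi}t^{\alpha\phi-1}\exp\{-(\mu t)^\alpha\},\qquad t>0 .
\]
We work with $Y=\log T$, whose density is denoted by $f_{\bt}$. The variable $W=\alpha(Y+\log\mu)$ has density $f_\phi(w)=\exp(\phi w-e^w)/\Gamma(\phi)$, so that
\begin{equation}\label{mom}
E\big(W^je^{aW}\big)=\Gamma^{(j)}(\phi+a)/\Gamma(\phi),\qquad a\ge0,\quad j=0,1,\dots
\end{equation}

Throughout, the training sample size $k\ge2$ is fixed, and
\[
N=n\phi,\qquad \tau=\psi'(2)=\pi^2/6-1 .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $k$, but not on $n$ or $\phi$. We write $a\asymp b$ when $a/b$ is bounded away from $0$ and $\infty$.

Put $Z=\phi W$ if $\phi\le1$ and $Z=\sqrt\phi\,(W-\log\phi)$ if $\phi>1$, and let $g_\phi$ be the density of $Z$. Then $Y=\eta+\sigma Z$ for a location $\eta$ and a scale $\sigma$, and for each $\phi$
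\begin{equation}\label{haar}
\frac{d\mu\,d\alpha}{\mu\alpha}=\frac{d\eta\,d\sigma}{\sigma}.
\end{equation}
For $\phi\le1$ we have $g_\phi(z)=\exp(z-e^{z/\phi})/\Gamma(1+\phi)$. For $\phi>1$ we have $g_\phi=\tilde g_\lambda$, where $\lambda=\phi^{-1/2}$ is the parameter of Prentice (1974) and, by Binet's second formula,
\begin{equation}\label{prentice}
\begin{gathered}
\tilde g_\lambda(z)=(2\pi)^{-1/2}\exp\{-\omega(\lambda)-H_\lambda(z)\},\\
H_\lambda(z)=z^2\int_0^1(1-s)e^{s\lambda z}ds,\qquad
\omega(\lambda)=2\int_0^\infty\frac{\arctan(\lambda^2s)}{e^{2\pi s}-1}ds .
\end{gathered}
\end{equation}
Formula (\ref{prentice}) gives the density of $\sqrt\phi\,(W-\log\phi)$ for every $\phi>0$, and (\ref{haar}) holds with either standardization.

\begin{proposition}\label{env}
For all $\phi>0$, $g_\phi(z)\le Ce^{-|z|}$ on $\mathbb R$ and $g_\phi(z)\ge c$ on $[-1,0]$. As $\phi\to0$, $g_\phi(z)\to g_0(z)=e^z1_{\{z<0\}}$ for $z\neq0$.
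\end{proposition}
\begin{proof}
For $\phi\le1$ the claims follow from the formula for $g_\phi$, since $e^{z/\phi}\ge2z$ for $z>0$. For $\phi>1$, $\omega(\lambda)$ is bounded, $H_\lambda(z)\ge z^2/2$ for $z\ge0$, and $|z|-1\le H_1(z)\le H_\lambda(z)\le z^2/2$ for $z\le0$.
\end{proof}

For a sample $W_1,\dots,W_n$ from $f_\phi$, with mean $\bar W$, define
\[
B=-\phi\bar W,\qquad A_j(a)=\frac aN\sum_{i=1}^n(aW_i)^je^{aW_i}.
\]
By (\ref{mom}),
\begin{equation}\label{means}
EB=1-\phi\psi(1+\phi),\quad \Var B=\frac{\phi^2\psi'(\phi)}n,\quad EA_j(a)=\frac{a^{j+1}\Gamma^{(j)}(a+\phi)}{\Gamma(1+\phi)} .
\end{equation}
Write $\tilde B=B-EB$ and $\tilde A_j=A_j-EA_j$.

\begin{proposition}\label{unif}
Let $\zeta_n=|\tilde B|+\max_{j\le2}\sup_{0<a\le2}|\tilde A_j(a)|$. If $\phi\le1$, then $E\zeta_n^2\le C/N$.
\end{proposition}
\begin{proof}
For $i\le6$ we have $|\Gamma^{(i)}(z)|\le Cz^{-i-1}$ on $(0,5]$. Hence, for $j\le3$ and $a\le2$,
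\[
\Var A_j(a)\le\frac{a^{2j+2}\Gamma^{(2j)}(2a+\phi)}{N\Gamma(1+\phi)}\le\frac{Ca}N .
\]
Since $\tilde A_j(0+)=0$ and $a\tilde A_j'=(j+1)\tilde A_j+\tilde A_{j+1}$, Minkowski's inequality bounds the $L^2$ norm of $\sup_{a\le2}|\tilde A_j(a)|$ by $C\int_0^2(a/N)^{1/2}a^{-1}da\le CN^{-1/2}$ for $j\le2$. Finally, $\Var B\le C/n\le C/N$.
\end{proof}

The next statistic locates $\phi$ on a logarithmic scale. Let $\Delta_n$ be the difference between the two largest of $Y_{k+1},\dots,Y_n$, divided by $|Y_{k+1}-Y_{k+2}|$. Its law depends only on $\phi$.

\begin{proposition}\label{gap}
Let $n\ge k+2$.
\begin{enumerate}
\item[(i)] If $\phi>0$ and $x\ge1/n$, then $P_\phi(\Delta_n\le x)\le C(1+1/\phi)\,x\log^2n$.
\item[(ii)] If $\phi\le1$ and $0<\delta<1$, then $P_\phi\{\Delta_n>n^{2\delta}\max(\phi,1/n)\}\le C_\delta n^{-\delta}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $G_W$ and $G_Z$ be the difference between the two largest values on the scales of $W$ and $Z$. Let $W^*=\max_{k<i\le n}W_i$, and let $F_\phi$ be the distribution function of $W$.

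(i) We have
\begin{align*}
P(G_W>x)&=(n-k)\int F_\phi(w)^{n-k-1}f_\phi(w+x)\,dw\\
&=E\exp\{\phi x-(e^x-1)e^{W^*}\}\ \ge\ 1+\phi x-(e^x-1)Ee^{W^*}.
\end{align*}
For $0<s\le\frac12$, $\log E\exp\{s(e^W-\phi)\}\le\phi s^2$. Taking $s=\frac12(1+\phi)^{-1/2}$ and applying Jensen's inequality gives $Ee^{W^*}\le\phi+C\sqrt{1+\phi}\log n$. Therefore $P(G_W\le x)\le Cx\sqrt{1+\phi}\log n$ for $x\le(1+\phi)^{-1/2}$, and this bound is trivial for larger $x$. Since $G_Z=\min(\phi,\sqrt\phi)G_W$, we obtain $P(G_Z\le x)\le C(1+1/\phi)x\log n$. By Proposition \ref{env}, $P(|Z_{k+1}-Z_{k+2}|>2\log n)\le C/n$, and (i) follows.

(ii) Markov's inequality gives $P(W^*>2\log n)\le1/n$. By Proposition \ref{env}, the number of $Z_i$, $k<i\le n$, above $-\frac12n^{\delta-1}$ is binomial with mean at least $cn^\delta$. By Chebyshev's inequality it is smaller than two with probability $O(n^{-\delta})$. Outside these two events, for large $n$,
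\[
G_Z\le2\phi\log n+\tfrac12n^{\delta-1}\le n^\delta\max(\phi,1/n).
\]
Also $P(|Z_{k+1}-Z_{k+2}|<n^{-\delta})\le Cn^{-\delta}$, because $g_\phi\le C$.
\end{proof}

\section{Reference Bayesian Analysis}

Write $y^j=(y_1,\dots,y_j)$. For a prior $\pi$, the normalizing constant of the posterior is
\[
m_\pi(y^j)=\int\prod_{i\le j}f_{\bt}(y_i)\,\pi(d\bt).
\]
The risk of a predictive density $q$ for $Y_{k+1},\dots,Y_n$ given $Y^k$, and its maximal risk, are
\[
R_n(\bt,q)=E_{\bt}\log\frac{\prod_{i=k+1}^nf_{\bt}(Y_i)}{q(Y_{k+1},\dots,Y_n|Y^k)},\qquad
\bar R_n(q)=\sup_{\bt\in(0,\infty)^3}R_n(\bt,q).
\]
They are the same on the scale of $T$. When the posterior given $Y^k$ is almost surely proper, we write $R_n(\bt,\pi)$ and $\bar R_n(\pi)$ for the risks of $q=m_\pi(y^n)/m_\pi(y^k)$. This propriety is assumed whenever we speak of the risk of a prior.

For a probability measure $\Pi$, the information supplied by the data after the training sample is
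\[
I_n(\Pi)=E\,\KL\big(\Pi(\cdot|Y^n)\,\|\,\Pi(\cdot|Y^k)\big)=\int R_n(\bt,\Pi)\,\Pi(d\bt).
\]
This is the criterion of Bernardo (1979) in conditional form. Without conditioning, its supremum is infinite, because $\log\mu$ is an unrestricted location parameter. Let $M$ be the law of $Y^n$ under $\Pi$. Let $Q$ be the law under which $Y^k$ is distributed as under $M$ and the remaining observations are drawn from $q$. Splitting the logarithm gives the standard identity
\begin{equation}\label{comp}
\int R_n(\bt,q)\,\Pi(d\bt)=I_n(\Pi)+\KL(M\|Q).
\end{equation}
In particular, $\sup_\Pi I_n(\Pi)\le\inf_q\bar R_n(q)$. We shall show that both sides equal $V_n+o(1)$, where
\begin{equation}\label{Vn}
\begin{gathered}
V_n=\frac32\log\frac n{2\pi e}+\log\log n+\frac12\log\tau+c_k,\\
c_k=k-\log k+\log\Gamma(k-1)-(k-1)\psi(k-1).
\end{gathered}
\end{equation}

\subsection{Propriety of the posterior distribution}

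For a sample $y$ of size $j\ge2$, with mean $\bar y$, put
\[
\ran(y)=\max_iy_i-\min_iy_i,\qquad p_y(a)=\log\Big\{\frac1j\sum_{i=1}^je^{a(y_i-\bar y)}\Big\}.
\]
In this subsection the constants may depend on $j$. We first put the calculation of Ramos \& Louzada (2014) and Ramos et al.\ (2023) in a form that requires neither independence of the shape parameters nor power-law tails.

\begin{proposition}\label{crit}
Let $\pi=\mu^{-1}d\mu\,\Lambda(d\alpha,d\phi)$, where $\Lambda$ is a nonzero $\sigma$-finite measure. The posterior is proper for every nonconstant sample of size $j$ if and only if
\begin{equation}\label{critint}
\int\Big(\frac{\alpha\phi}{\sqrt{1+\phi}}\Big)^{j-1}\exp\Big(-\frac{\epsilon\phi\alpha^2}{1+\alpha}\Big)d\Lambda<\infty\quad\text{for every }\epsilon>0 .
\end{equation}
\end{proposition}
\begin{proof}
Integrating out $\mu$ and using Stirling's formula,
\begin{equation}\label{marg}
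m_\pi(y)=\int\frac{\alpha^{j-1}\Gamma(j\phi)}{j^{j\phi}\Gamma(\phi)^j}e^{-j\phi p_y(\alpha)}d\Lambda
\asymp\int\Big(\frac{\alpha\phi}{\sqrt{1+\phi}}\Big)^{j-1}e^{-j\phi p_y(\alpha)}d\Lambda .
\end{equation}
For nonconstant $y$, the function $p_y$ has $p_y(0)=p_y'(0)=0$, $0<p_y''\le\ran(y)^2$ and $p_y'\le\ran(y)$. Thus $p_y(\alpha)\asymp\alpha^2/(1+\alpha)$ for fixed $y$, which proves sufficiency. If $\ran(y)\le1$, then $p_y(\alpha)\le2\ran(y)\alpha^2/(1+\alpha)$, so samples with a small range prove necessity.
\end{proof}

For $\pi_M$, the factor in $\alpha$ is of order $\min(\alpha^{1/2},\alpha^{-3/2})$, and $\sqrt{\psi'(\phi)}\asymp\sqrt{1+\phi}/\phi$. Fix $x>0$. Using the bound $\alpha^{1/2}$ and integrating over $\alpha$ in (\ref{critint}) leaves $O(\phi^{-5/4})$ on $\phi>x$. Using the bound $\alpha^{-3/2}$ and $\alpha^2/(1+\alpha)\ge\alpha-1$ leaves $O(\phi^{-1/2})$ on $\phi\le x$. This recovers the theorem of Ramos \& Louzada (2014).

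Our prior will have the form
\begin{equation}\label{inv}
\pi_\nu=\frac{d\mu\,d\alpha}{\mu\alpha}\,\nu(d\phi),
\end{equation}
where $\nu$ is a probability measure on $(0,\infty)$. We write $m_\nu$ for $m_{\pi_\nu}$. Let
\[
U(y)=\big((y_i-y_1)/|y_2-y_1|\big)_{i\le j}\in\{0\}\times\{\pm1\}\times\mathbb R^{j-2}.
\]
Part (ii) below is the classical pivotal property of the right Haar measure.

\begin{proposition}\label{haarprop}
Let $j\ge2$.
\begin{enumerate}
\item[(i)] $m_\nu(y)\asymp\ran(y)^{1-j}$, uniformly in $\nu$ and in nonconstant $y$, and $m_\nu(y)=\infty$ for constant $y$. Also $m_\nu(\eta+\sigma y)=\sigma^{1-j}m_\nu(y)$.
\item[(ii)] Let $\phi\sim\nu$ and, given $\phi$, let $Z^j$ be a sample from $g_\phi$. Then $U(Z^j)$ has density $m_\nu(u)$. Under $\pi_\nu$, the posterior law of $(\phi,(y-\eta)/\sigma)$ given $y$ is the conditional law of $(\phi,Z^j)$ given $U(Z^j)=U(y)$.
\end{enumerate}
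\end{proposition}
\begin{proof}
By (\ref{haar}),
\[
m_\nu(y)=\iiint\sigma^{-j-1}\prod_ig_\phi\Big(\frac{y_i-\eta}\sigma\Big)d\eta\,d\sigma\,\nu(d\phi),
\]
which gives the scaling relation. For the upper bound use Proposition \ref{env} and $\sum_i|y_i-\eta|\ge\frac12\ran(y)+\frac12|y_1-\eta|$. For the lower bound restrict the integral to $\sigma\ge2\ran(y)$ and $0\le\eta-\max_iy_i\le\sigma/2$, where every factor $g_\phi$ is at least $c$. This proves (i).

Put $u=U(y)$, $b=(y_1-\eta)/\sigma$ and $s=|y_2-y_1|/\sigma$. The measure being integrated becomes
\[
|y_2-y_1|^{1-j}\,s^{j-2}\prod_ig_\phi(b+su_i)\,db\,ds\,\nu(d\phi).
\]
Without its first factor, and multiplied by $du$, this is the joint law of $(\phi,Z_1,|Z_2-Z_1|,U(Z^j))$. This proves (ii).
\end{proof}

\subsection{Risk of the invariant priors}

For a sample $Z^j$ from $g_\phi$, define
\[
\rho_j(\phi,\nu)=E\log\frac{\prod_{i\le j}g_\phi(Z_i)}{m_\nu(Z^j)} .
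\]
By Propositions \ref{env} and \ref{haarprop}(i) this is finite, and
\begin{equation}\label{risk}
R_n(\bt,\pi_\nu)=\rho_n(\phi,\nu)-\rho_k(\phi,\nu).
\end{equation}

\begin{proposition}\label{train}
For all $\phi$ and $\nu$, $|\rho_k(\phi,\nu)|\le C$. If $\phi_n\to0$ and $\nu_n([x,\infty))\to0$ for every $x>0$, then $\rho_k(\phi_n,\nu_n)\to-c_k$.
\end{proposition}
\begin{proof}
We have $|g\log g|\le C\sqrt g$ for bounded $g$, and $|\log m_\nu(z)|\le C+(k-1)|\log\ran(z)|$. So the integrand defining $\rho_k$ is dominated by the integrable function $Ce^{-\sum|z_i|/2}(1+|\log\ran(z)|)$. This gives the bound.

By dominated convergence and Proposition \ref{haarprop}(i), for nonconstant $z$,
\[
m_{\nu_n}(z)\to\iint\sigma^{-k-1}\prod_ig_0\Big(\frac{z_i-\eta}\sigma\Big)d\eta\,d\sigma=\frac{\Gamma(k-1)}{k\,S(z)^{k-1}},
\]
where $S(z)=\sum_i(\max_lz_l-z_i)$. Under $g_0$, the variable $S(Z^k)$ is gamma with shape $k-1$ and unit scale, and $E\log g_0(Z)=-1$. A second application of dominated convergence gives the limit
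\[
-k-\log\Gamma(k-1)+\log k+(k-1)\psi(k-1)=-c_k.\qedhere
\]
\end{proof}

We now bound $\rho_n$, first up to a constant for all $\phi$, and then sharply in the range that determines the maximal risk. We use $\varphi$ for the shape parameter under the prior, and $\nu(\varphi)$ for the density of $\nu$.

\begin{proposition}\label{crude}
Let $n\ge4$ and $\bar\phi=\max(\phi,1/n)$. Put $\mathcal J=[\bar\phi,8\bar\phi]$ if $\phi\le1$ and $\mathcal J=[1/4,\infty)$ if $\phi>1$. If $\varphi\sqrt{1+\varphi}\,\nu(\varphi)\ge\kappa>0$ on $\mathcal J$, then
\[
\rho_n(\phi,\nu)\le\tfrac32\log n-\log\kappa+C .
\]
\end{proposition}
\begin{proof}
Let $K$ be the Kullback--Leibler divergence from $g_\phi$ to a competing density of the model. If $K\le C/n$ on a set $\mathcal B$ of finite positive prior mass, then restricting $m_\nu$ to $\mathcal B$ and applying Jensen's inequality gives $\rho_n\le C-\log\pi_\nu(\mathcal B)$. This is the resolvability bound of Barron (1998). In each of three cases we find such a set with $\pi_\nu(\mathcal B)\ge c\kappa n^{-3/2}$.

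\emph{Case $\phi>1$.} Let $\lambda=\phi^{-1/2}$ and take the competitors $e^v\tilde g_{\lambda'}(e^v(z-b))$ with $(\lambda',v,b)\in(0,2]\times[-1,1]^2$. By (\ref{prentice}), the derivatives of order at most two of their logarithms in $(\lambda',v,b)$ are bounded by $C(1+z^4)e^{6\max(z,0)}$. This function has bounded expectation, because $g_\phi(z)\le Ce^{-z^2/2}$ for $z>0$ and $g_\phi(z)\le Ce^{z}$ for $z<0$. So $K$ has a bounded Hessian. Since $K$ attains its minimum $0$ at $(\lambda,0,0)$,
\[
K\le C\{(\lambda'-\lambda)^2+v^2+b^2\}.
\]
The prior is at least $c\kappa\,d\lambda'\,dv\,db$. Take $\lambda'-\lambda$, $v$ and $b$ in $[0,n^{-1/2}]$.

\emph{Case $1/n\le\phi\le1$.} Take the competitor under which $e^xW+b$ has density $f_\varphi$, where $W=Z/\phi$ and $\varphi=\phi e^{v-x}$. Its log-density at $Z$ is
\begin{equation}\label{ell}
\ell(v,x,b)=\{v+e^v\phi W\}+\{\varphi b-\log\Gamma(1+\varphi)\}-\exp(e^xW+b).
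\end{equation}
This competitor has $\alpha=e^x/\phi$ and $\log\mu=\phi e^{-x}b$, so that
\begin{equation}\label{local}
\pi_\nu=\phi\,e^{-x}\varphi\,\nu(\varphi)\,dv\,dx\,db .
\end{equation}
We have $E(\phi W)=O(1)$ and $E\exp(e^xW+b)=\phi e^b\Gamma(\phi+e^x)/\Gamma(1+\phi)$. Hence on $[-1,1]^3$, $\partial_v^2K=O(1)$ and all other second derivatives of $K$ are $O(\phi)$. Thus
\[
K\le C(v^2+\phi x^2+\phi b^2).
\]
Take $v\in[0,n^{-1/2}]$ and $-x,b\in[0,N^{-1/2}]$. Then $\varphi\in\mathcal J$, and the prior mass is at least $c\kappa\phi n^{-1/2}N^{-1}=c\kappa n^{-3/2}$.

\emph{Case $\phi<1/n$.} Take the competitors $e^vg_\varphi(e^v(z-b))$ with $\varphi\in[1/n,2/n]$, $-v\in[0,n^{-1/2}]$ and $b\in[0,1/n]$. Their prior mass is at least $c\kappa n^{-3/2}$, and
\[
K=(1-e^v)EZ-v+e^vb-\phi+E\exp\Big\{\frac{e^v(Z-b)}\varphi\Big\}+\log\frac{\Gamma(1+\varphi)}{\Gamma(1+\phi)} .
\]
Here $EZ=-1+O(1/n)$. With $a=e^v\phi/\varphi\le1$, the second expectation is at most $\Gamma(\phi+a)/\Gamma(\phi)\le C\phi/a\le C/n$. Therefore $K=e^v-1-v+O(1/n)\le C/n$.
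\end{proof}

\begin{proposition}\label{sharp}
Suppose that $\phi=\phi_n\to0$, that $N\to\infty$, and that $\varphi\,\nu_n(\varphi)\ge\kappa_n>0$ on $[\phi/2,2\phi]$. Then
\[
\rho_n(\phi,\nu_n)\le\frac32\log\frac n{2\pi e}+\frac12\log\tau-\log\kappa_n+o(1).
\]
\end{proposition}
\begin{proof}
In (\ref{ell}) put $(v,x,b)=(h_1/\sqrt n,h_2/\sqrt N,h_3/\sqrt N)$. Let $L_n(h)$ be the log-likelihood ratio of the sample with respect to $h=0$. Fix $r>0$. By (\ref{local}),
\begin{equation}\label{lap}
\rho_n(\phi,\nu_n)\le\tfrac32\log n-\log\kappa_n-E\log\int_{|h|\le r}e^{L_n(h)}dh+o(1).
\end{equation}

We compute the Hessian of $L_n$ on $|h|\le r$. The first term of (\ref{ell}) contributes only $-e^vB$, in position $(1,1)$. The other two terms contribute $o(1)$, nonrandomly, to the first row and column. To the block for $(h_2,h_3)$ they contribute, with $a=e^x$,
\[
-\begin{pmatrix}\Gamma'(1)&1\\1&0\end{pmatrix}+o(1)
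-\frac{e^b}a\begin{pmatrix}A_1(a)+A_2(a)&A_1(a)\\A_1(a)&A_0(a)\end{pmatrix}.
\]
By (\ref{means}) and Proposition \ref{unif}, $E\sup_{|h|\le r}\|\nabla^2L_n(h)+\Sigma\|\to0$, where
\[
\Sigma=\begin{pmatrix}1&0&0\\0&\Gamma''(2)&\Gamma'(2)\\0&\Gamma'(2)&1\end{pmatrix},\qquad\det\Sigma=\tau .
\]
The gradient $\xi_n=\nabla L_n(0)$ is the sum of the independent centered vectors
\[
\Big(\frac{\phi\{W_i-\psi(\phi)\}}{\sqrt n},\ \frac{\phi\psi(1+\phi)-W_ie^{W_i}}{\sqrt N},\ \frac{\phi-e^{W_i}}{\sqrt N}\Big).
\]
Its covariance is $-E\nabla^2L_n(0)\to\Sigma$, and by (\ref{mom}) the fourth moments of the summands add up to $O(1/N)$. By Lyapunov's theorem, $\xi_n$ converges in law to a centered normal vector $\xi$ with covariance $\Sigma$.

Let $\Phi_r(z)=\log\int_{|h|\le r}\exp(h^\top z-\frac12h^\top\Sigma h)dh$. This function is continuous, convex and even, hence bounded below. Taylor's formula and Fatou's lemma give
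\[
\liminf_nE\log\int_{|h|\le r}e^{L_n(h)}dh\ge\liminf_nE\Phi_r(\xi_n)\ge E\Phi_r(\xi).
\]
As $r\to\infty$, $E\Phi_r(\xi)$ increases to $\frac32\log(2\pi e)-\frac12\log\tau$. Inserting this in (\ref{lap}) completes the proof.
\end{proof}

\subsection{A lower bound for the information}

The lower bound needs equivariant estimators that remain efficient as $\phi\to0$. We use a particular root of the likelihood equations. For a nonconstant sample $y$ of size $n$, with $p=p_y$, put
\[
F(a)=p(a)-ap'(a)+\log\{ap'(a)\}+\psi\Big(1+\frac1{ap'(a)}\Big),
\]
\[
\hat a(y)=\inf\{a>0:\ ap'(a)\ge\log n,\ F(a)\le0\},\qquad\hat\phi(y)=\frac1{\hat a\,p'(\hat a)} .
\]
If the set is empty, take $\hat a=1/\ran(y)$. The function $ap'(a)$ increases from $0$, so $\hat a>0$. Moreover
\begin{equation}\label{equiv}
\hat a(\eta+\sigma y)=\hat a(y)/\sigma,\qquad\hat\phi(\eta+\sigma y)=\hat\phi(y).
\end{equation}

\begin{proposition}\label{est}
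Fix $0<\delta_1<\delta_2<1$. Compute $\hat a$ and $\hat\phi$ from a sample $W^n$ from $f_\phi$, and put $e_1=\log\hat a$ and $e_2=\log(\hat a\hat\phi/\phi)$. The event $\mathcal G=\{\zeta_n\le N^{-1/4}\}$ has probability at least $1-CN^{-1/2}$. Uniformly for $n^{-\delta_2}\le\phi\le n^{-\delta_1}$, we have $\hat\phi/\phi=1+o(1)$ on $\mathcal G$, and
\[
\tau N\,E(e_1^21_{\mathcal G})\le1+o(1),\qquad n\,E(e_2^21_{\mathcal G})\le1+o(1).
\]
\end{proposition}
\begin{proof}
The probability bound follows from Proposition \ref{unif}. All error terms below are uniform on $\mathcal G$ and in $\phi$. Put $X(a)=\phi p'(a)$. Direct calculation gives
\begin{equation}\label{XF}
\begin{gathered}
X=B+\frac\phi a\frac{A_1}{A_0},\qquad a^2p''=\frac{A_2}{A_0}-\Big(\frac{A_1}{A_0}\Big)^2,\\
F=\log A_0-\frac{A_1}{A_0}+\log X+\psi\Big(1+\frac\phi{aX}\Big).
\end{gathered}
\end{equation}

Let $a_0=\frac12\phi\log n$, which tends to $0$. On $[a_0,2]$ we have $\phi/a\le2/\log n$. Since $z^{j+1}\Gamma^{(j)}(z)$ extends continuously to $z=0$, (\ref{means}) gives $A_j(a)=a^{j+1}\Gamma^{(j)}(a)+o(1)$ on this interval, for $j\le2$. Consequently $X=1+o(1)$ and $F=F_0+o(1)$ on $[a_0,2]$, where
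\[
F_0(a)=\log\Gamma(1+a)-a\psi(a)+\psi(1).
\]
Note that $F_0(1)=0$ and $F_0'(a)=-a\psi'(1+a)<0$. For large $n$, the increasing function $ap'(a)=aX/\phi$ is below $\log n$ at $a_0$ and above $\log n$ at $\frac12$. It follows that $\hat a=1+o(1)$ and $F(\hat a)=0$. Hence $\hat\phi/\phi=1/\{\hat aX(\hat a)\}=1+o(1)$.

On $[\frac12,2]$ we have $p''(a)=\psi'(a)+o(1)$ and $1/p'(a)=O(\phi)$. Therefore
\[
F'(a)=1/a-ap''(a)+O(\phi)=F_0'(a)+o(1).
\]
As $F_0'(1)=-\tau$, the mean value theorem gives $e_1=\{1+o(1)\}F(1)/\tau$. By (\ref{XF}), $F(1)$ is a smooth function of $(A_0(1),A_1(1),B,\phi)$ near $(1,\psi(1),1,0)$. Its gradient there, in the first three variables, is $(\psi(2),-1,1)$. By (\ref{means}), it vanishes when these three variables equal their expectations. Thus
\[
\tau e_1=\psi(2)\tilde A_0(1)-\tilde A_1(1)+\tilde B+o(1)\zeta_n .
\]
Now $N\Var B\to0$, $NE\zeta_n^2\le C$, and
\begin{align*}
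N\Var\{\psi(2)A_0(1)-A_1(1)\}&=\phi^{-1}\Var\{e^W(\psi(2)-W)\}\\
&\to\int_0^\infty\{\psi(2)-\log s\}^2se^{-s}ds=\tau .
\end{align*}
This proves the bound for $e_1$.

Finally, $e_2=-\log X(\hat a)$. By (\ref{means}) and (\ref{XF}), $X(1)-1=\tilde B+O(\phi\zeta_n)$. Also $X'=\phi p''=O(\phi)$ near $1$, and $\hat a-1=O(\zeta_n)$. So
\[
e_2=-\{1+o(1)\}\{\tilde B+O(\phi\zeta_n)\}.
\]
The bound for $e_2$ follows from $n\Var B\to1$ and $n\phi^2E\zeta_n^2\le C\phi\to0$.
\end{proof}

\begin{proposition}\label{low}
Fix $0<\delta_1<\delta_2<1$, and let $\nu$ be the log-uniform distribution on $[n^{-\delta_2},n^{-\delta_1}]$. Then
\[
\int\{\rho_n(\phi,\nu)-\rho_k(\phi,\nu)\}\,\nu(d\phi)\ge V_n+\log(\delta_2-\delta_1)-o(1).
\]
\end{proposition}
\begin{proof}
Let $\phi\sim\nu$ and, given $\phi$, let $W^n=Z^n/\phi$ be a sample from $f_\phi$. Put
\[
L=(\delta_2-\delta_1)\log n,\quad D=|W_2-W_1|,\quad U=U(W^n),\quad S=\sum_ie^{W_i}.
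\]
The joint density of $(\log\phi,\log D,U)$ at the observed point is
\[
\frac{D^{n-1}}L\int\prod_if_\phi(W_i+b)\,db=\frac{D^{n-1}}L\,\Gamma(N)S^{-N}e^S\prod_if_\phi(W_i).
\]
By Proposition \ref{haarprop}, the density of $U$ is $D^{n-1}m_\nu(W^n)$. If $\chi$ denotes the conditional density of $(\log\phi,\log D)$ given $U$, it follows that
\[
\frac{\prod_ig_\phi(Z_i)}{m_\nu(Z^n)}=\frac{\prod_if_\phi(W_i)}{\phi\,m_\nu(W^n)}=\frac L\phi\cdot\frac{S^Ne^{-S}}{\Gamma(N)}\cdot\chi .
\]
Given $\phi$, $S$ is gamma with shape $N$. The logarithm of the middle factor thus has conditional mean $N\psi(N)-N-\log\Gamma(N)=\frac12\log\frac N{2\pi e}+o(1)$. Hence
\begin{equation}\label{ent}
\int\rho_n(\phi,\nu)\,\nu(d\phi)=\log L+\tfrac12\log\frac n{2\pi e}-\tfrac12E\log\phi+E\log\chi+o(1).
\end{equation}

By (\ref{equiv}), $e_1=\log\hat a(U)-\log D$ and $e_2=e_1+\log\hat\phi(U)-\log\phi$. For fixed $U$, the map $(\log\phi,\log D)\mapsto(e_1,e_2)$ preserves area. So both
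\[
\chi_1=\frac{n(\tau\hat\phi)^{1/2}}{2\pi}\exp\Big(-\frac{\tau n\hat\phi\,e_1^2+ne_2^2}2\Big),\qquad
\chi_2=\frac14e^{-|\log\phi|-|\log D|}
\]
are conditional densities for $(\log\phi,\log D)$ given $U$. Since Kullback--Leibler divergences are nonnegative,
\begin{align*}
E\log\chi&\ge E\log\{(1-1/n)\chi_1+\chi_2/n\}\\
&\ge E[1_{\mathcal G}\log\{(1-1/n)\chi_1\}]+E[1_{\mathcal G^c}\log(\chi_2/n)].
\end{align*}
We have $P(\mathcal G^c)\le Cn^{-(1-\delta_2)/2}$, and $E\log^2(\chi_2/n)\le C\log^2n$ by Proposition \ref{env}. The last term is therefore $o(1)$, by the Cauchy--Schwarz inequality. By Proposition \ref{est}, the preceding term is at least
\[
\log\frac n{2\pi e}+\tfrac12\log\tau+\tfrac12E\log\phi-o(1).
\]
Substitute this in (\ref{ent}), and note that $\int\rho_k(\phi,\nu)\nu(d\phi)\to-c_k$ by Proposition \ref{train}.
\end{proof}

To pass to proper priors we use an argument of Hunt--Stein type, as Liang \& Barron (2004) do for a known shape. Here the error must be uniform in $\nu$ and $n$. For $0<\epsilon\le1$ let
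\[
w_\epsilon(\eta,\sigma)=\frac{\epsilon^2}4\,\frac{\sigma^\epsilon e^{-\epsilon|\log\sigma|}}{(\sigma+|\eta|)^{1+\epsilon}} .
\]
This is a probability density with respect to $d\eta\,d\sigma/\sigma$. So $w_\epsilon\pi_\nu$ is a proper prior, under which $\phi\sim\nu$ is independent of $(\eta,\sigma)$.

\begin{proposition}\label{HS}
For all $\nu$, $n>k$ and $0<\epsilon\le1$,
\[
I_n(w_\epsilon\pi_\nu)\ge\int\{\rho_n(\phi,\nu)-\rho_k(\phi,\nu)\}\,\nu(d\phi)-C\epsilon .
\]
\end{proposition}
\begin{proof}
Let $\Pi=w_\epsilon\pi_\nu$ and $\bt\sim\Pi$. For $j\ge2$, the ratio $\bar w_j=m_\Pi(Y^j)/m_\nu(Y^j)$ is the posterior mean of $w_\epsilon$ under $\pi_\nu$. The quantity $K_j=E\log\{w_\epsilon(\eta,\sigma)/\bar w_j\}$ is the expected divergence between the posteriors under $\Pi$ and $\pi_\nu$, so $K_j\ge0$. It suffices to prove that $K_j\le C\epsilon$, because (\ref{risk}) then gives
\[
I_n(\Pi)=\int(\rho_n-\rho_k)\,d\nu+K_n-K_k .
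\]

Draw $(\eta',\sigma')$ from the posterior under $\pi_\nu$ given $Y^j$. Put $Z_i=(Y_i-\eta)/\sigma$ and $Z_i'=(Y_i-\eta')/\sigma'$ for $i\le j$. By Proposition \ref{haarprop}(ii), the vectors $Z$ and $Z'$ have the same law, and the pair $(Z,Z')$ is independent of $(\eta,\sigma)$. Moreover $\sigma'=\sigma s$ and $\eta'=\eta+\sigma t$, where
\[
s=|Z_1-Z_2|/|Z_1'-Z_2'|,\qquad t=Z_1-sZ_1'.
\]
Since $1+s+|t|\le(1+s)(1+|Z_1|)(1+|Z_1'|)$, Proposition \ref{env} gives
\[
E\log^2s+E\log^2(1+s+|t|)\le C.
\]
The variable $x=1+|\eta|/\sigma$ has density $\epsilon x^{-1-\epsilon}\le\epsilon/x$ on $(1,\infty)$ and is independent of $(s,t)$. By Jensen's inequality,
\begin{align*}
K_j\le E\log\frac{w_\epsilon(\eta,\sigma)}{w_\epsilon(\eta',\sigma')}
&\le2\epsilon E|\log s|+2E\log\Big(1+\frac{s+|t|}x\Big)\\
&\le2\epsilon E|\log s|+2\epsilon E\int_0^{s+|t|}\frac{\log(1+u)}u\,du .
\end{align*}
The last integral is at most $1+\log^2(1+s+|t|)$. Hence $K_j\le C\epsilon$.
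\end{proof}

\subsection{Priors that do not depend on the sample size}

We now examine the earlier priors. We use the elementary inequality
\begin{equation}\label{dpi}
\KL(P\|Q)\ge P(\mathcal E)\log\{1/Q(\mathcal E)\}-\log2,
\end{equation}
valid for every event $\mathcal E$.

\begin{proposition}\label{linear}
The prior (\ref{piM}) satisfies $\bar R_n(\pi_M)\ge cn$ for all large $n$.
\end{proposition}
\begin{proof}
Fix a nonconstant $z\in\mathbb R^k$ and $x>0$, and apply (\ref{marg}) to $y=\sigma z$ with $\sigma\to\infty$. Note that $p_y(\alpha)=p_z(\sigma\alpha)$. On $\phi>x$, bound the prior factor in $\alpha$ by $C\alpha^{1/2}$ and substitute $a=\sigma\alpha$. The calculation after Proposition \ref{crit} shows that this region contributes $O(\sigma^{-k-1/2})$. The region $1\le\alpha\le2$, $\phi\le1/\sigma$ contributes at least a positive multiple of $\int_0^{1/\sigma}\phi^{k-2}d\phi\asymp\sigma^{1-k}$. Thus the posterior of $\phi$ given $\sigma z$ concentrates at $0$ as $\sigma\to\infty$.

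The skewness of $g_0$ is $-2$, and that of $g_1$ is $\psi''(1)/\psi'(1)^{3/2}\approx-1.14$. Choose a block length for which the sample skewness exceeds $-\frac32$ with probability at least $\frac34$ under $g_1$ and at most $\frac14$ under $g_0$. Divide $Y_{k+1},\dots,Y_n$ into such blocks, discarding any remainder. Let $\mathcal E$ be the event that the sample skewness exceeds $-\frac32$ in a majority of the blocks. Its probability $P_\phi(\mathcal E)$ depends only on $\phi$. For large $n$, Hoeffding's inequality gives $P_1(\mathcal E)\ge\frac12$ and $P_0(\mathcal E)\le e^{-cn}$. For fixed $n$, Scheff\'e's lemma gives $P_\phi(\mathcal E)\to P_0(\mathcal E)$ as $\phi\to0$.

Let the true parameter have $\phi=1$ and $\eta=0$, and let $\sigma\to\infty$ with $n$ fixed. The predictive probability of $\mathcal E$, averaged over $Y^k$, then tends to $P_0(\mathcal E)$. By (\ref{dpi}), $\bar R_n(\pi_M)\ge cn/2-\log2$.
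\end{proof}

The next two proofs use $\Pi=w_1\pi_\nu$, with $\nu$ as in Proposition \ref{low}. By (\ref{comp}), (\ref{dpi}) and Propositions \ref{low} and \ref{HS}, for large $n$,
\begin{equation}\label{test}
\bar R_n(\pi)\ge\tfrac32\log n+\log\log n+M(\mathcal E)\log\{1/Q(\mathcal E)\}-C_{\delta_1,\delta_2}.
\end{equation}
By Proposition \ref{env}, whatever $\nu$ is, the law of $Y^k$ under $M$ is bounded above by the finite measure $M^*$ with density
\[
C\iint\sigma^{-k-1}e^{-\sum_i|y_i-\eta|/\sigma}\,w_1(\eta,\sigma)\,d\eta\,d\sigma .
\]

\begin{proposition}\label{power}
Let $0<s\le1$, and let $\pi$ be a fixed prior with $E_\pi(\phi^{-s}|y^k)<\infty$ for almost every $y^k$. Then $\liminf_n\bar R_n(\pi)/\log n\ge\frac32+s$.
\end{proposition}
\begin{proof}
Fix $0<\delta<\frac14$. Choose $H$ so large that $\mathcal K=\{y^k:E_\pi(\phi^{-s}|y^k)\le H\}$ satisfies $M^*(\mathcal K^c)\le\delta$. Take $\delta_1=1-2\delta$, $\delta_2=1-\delta$, $x=n^{-1+4\delta}$ and
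\[
\mathcal E=\{Y^k\in\mathcal K,\ \Delta_n\le x\}.
\]
Proposition \ref{gap}(ii) gives $M(\mathcal E)\ge1-\delta-o(1)$. Since $\min(1,u)\le u^s$, Proposition \ref{gap}(i) gives $P_\phi(\Delta_n\le x)\le C(1+\phi^{-s})x^s\log^2n$ for all $\phi$. Hence $Q(\mathcal E)\le C(1+H)x^s\log^2n$. Apply (\ref{test}) and let $\delta\to0$.
\end{proof}

Consider a prior $\mu^{-1}\pi(\alpha)\pi(\phi)$ with positive continuous factors. Suppose that $\pi(\alpha)$ is of order $\alpha^{q_0}$ at $0$ and $\alpha^{q_\infty}$ at $\infty$, and that $\pi(\phi)$ is of order $\phi^{r_0}$ at $0$ and $\phi^{r_\infty}$ at $\infty$. Ramos et al.\ (2023; Theorem 2.15 of the arXiv version) prove that its posterior, for a nonconstant sample of size $k$, is proper if and only if
\begin{equation}\label{ramos}
q_\infty<r_0,\qquad2r_\infty+1<q_0,\qquad k>-q_0,\qquad k>-r_0 .
\end{equation}
They also show that no other power of $\mu$ gives a proper posterior. One prior satisfying (\ref{ramos}) is the reference prior with $\phi$ as the parameter of interest,
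\[
\pi_R\propto\frac1{\mu\alpha}\Big\{\frac{\phi^2\psi'(\phi)^2-\psi'(\phi)-1}{\phi^2\psi'(\phi)+\phi-1}\Big\}^{1/2},
\]
for which $r_0=-\frac12$ and $r_\infty=-\frac32$. (Section 3.2 of Ramos \& Louzada, 2014, works with the reciprocal of this square root.)

\begin{corollary}\label{powercor}
Under (\ref{ramos}),
\[
\liminf_n\frac{\bar R_n(\pi)}{\log n}\ge\frac32+\min(1,\ r_0-q_\infty,\ k+r_0)>\frac32 .
\]
Moreover, $\bar R_n(\pi_R)/\log n\to2$.
\end{corollary}
\begin{proof}
If $0<s<\min(1,r_0-q_\infty,k+r_0)$, then $\phi^{-s}\pi$ also satisfies (\ref{ramos}), so Proposition \ref{power} applies. For $\pi_R$ the minimum is $\frac12$. The matching upper bound follows from (\ref{risk}) and Propositions \ref{train} and \ref{crude}, with $\kappa=cn^{-1/2}$.
\end{proof}

Fixed priors without power-law tails can do better. The following result says exactly how much better.

\begin{theorem}\label{fixed}
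Let $(\beta_n)_{n\ge1}$ be positive and nondecreasing. There is a prior $\pi$, not depending on $n$, such that
\begin{equation}\label{target}
\bar R_n(\pi)\le\tfrac32\log n+\log\beta_n+O(1)\qquad(n\to\infty)
\end{equation}
if and only if $\sum_n1/(n\beta_n)<\infty$. In that case one may take
\[
\pi\propto\frac1{\mu\alpha\phi\sqrt{1+\phi}\ \beta_{\lceil1/\phi\rceil}} .
\]
\end{theorem}
\begin{proof}
If the series converges, the displayed prior is integrable in $\phi$, and so has the form (\ref{inv}). Proposition \ref{crude} applies to every $\phi$ with $\kappa=c/\beta_n$, because $\mathcal J\subset[1/n,\infty)$. Together with (\ref{risk}) and Proposition \ref{train}, this gives (\ref{target}).

Conversely, let any prior $\pi$ satisfy (\ref{target}). We use nearly disjoint events, in the spirit of Rissanen (1984). For large $j$ put
\[
n_j=2^{2^j},\qquad\mathcal E_j=\{n_j^{-0.7}<\Delta_{n_j}\le n_j^{-0.3}\}.
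\]
Proposition \ref{gap}, with $\delta=0.05$, gives
\begin{align*}
P_\phi(\mathcal E_j)&\ge1-Cn_j^{-0.05}&&\text{if }\phi\in[n_j^{-0.6},n_j^{-0.4}],\\
P_\phi(\mathcal E_j)&\le Cn_j^{-0.05}&&\text{if }\phi\notin(n_j^{-0.8},n_j^{-0.2}).
\end{align*}
Each $\phi$ lies in at most two of the intervals $(n_j^{-0.8},n_j^{-0.2})$. Hence $\sum_jP_\phi(\mathcal E_j)\le C$ for all $\phi$.

Let $M_j$ and $Q_j$ be the laws in (\ref{test}) for $n=n_j$, $\delta_1=0.4$ and $\delta_2=0.6$. Then
\[
\sum_jQ_j(\mathcal E_j)\le\iint\sum_jP_\phi(\mathcal E_j)\,\pi(d\bt|y^k)\,M^*(dy^k)<\infty .
\]
So the numbers $x_j=Q_j(\mathcal E_j)+1/n_j$ are summable. Since $\log(1/x_j)\le\log n_j$ and $M_j(\mathcal E_j)\ge1-Cn_j^{-0.05}$,
\[
M_j(\mathcal E_j)\log\{1/Q_j(\mathcal E_j)\}\ge\log(1/x_j)-C .
\]
Comparing (\ref{test}) with (\ref{target}) gives $(\log n_j)/\beta_{n_j}=O(x_j)$. By monotonicity,
\[
\sum_{n_j\le n<n_{j+1}}\frac1{n\beta_n}\le\frac{C\log n_j}{\beta_{n_j}}=O(x_j),
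\]
and the series converges.
\end{proof}

For example, a fixed prior can achieve $V_n+2\log\log\log n+O(1)$, but none achieves $V_n+\log\log\log n+O(1)$. A prior that attains $V_n$ must therefore depend on $n$.

\subsection{Modified Reference Prior}

We keep the factor $1/(\mu\alpha)$ of the reference prior $\pi_R$ and modify the factor in $\phi$:
\begin{equation}\label{new}
\pi_n^*\propto\frac1{\mu\alpha}\left[\frac1{(\phi+1/n)(1+\phi)}+\sqrt{\log n}\left\{\frac1{(1+\phi)^{3/2}}+\frac n{(1+n\phi)^{3/2}}\right\}\right].
\end{equation}
The first term spreads $\log\phi$ almost uniformly over $(-\log n,0)$. The other two put a vanishing share of the mass at and beyond the ends of this interval. The integral over $\phi$ of the expression in square brackets is
\begin{equation}\label{norm}
\frac n{n-1}\log n+4\sqrt{\log n}=\{1+o(1)\}\log n .
\end{equation}
Dividing by it, we write $\pi_n^*=\pi_{\nu_n^*}$, with $\nu_n^*$ a probability density.

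\begin{theorem}\label{main}
Let $k\ge2$ be fixed and let $V_n$ be given by (\ref{Vn}).
\begin{enumerate}
\item[(i)] For every sample $t_1,\dots,t_j$ with $j\ge2$, the posterior under $\pi_n^*$ is proper if and only if the observations are not all equal. In that case its normalizing constant is of order
\[
\Big(\prod_it_i\Big)^{-1}\Big(\log\frac{\max_it_i}{\min_it_i}\Big)^{1-j},
\]
with constants depending only on $j$. The posterior is equivariant under $t\mapsto at^b$, $a,b>0$.
\item[(ii)] The prior $\pi_n^*$ is asymptotically minimax among all predictive densities:
\[
\bar R_n(\pi_n^*)=V_n+o(1),\qquad\inf_q\bar R_n(q)=V_n+o(1).
\]
\item[(iii)] The maximal information is $\sup_\Pi I_n(\Pi)=V_n+o(1)$. It is attained up to $o(1)$ by proper priors whose marginals for $\phi$ are within $o(1)$ of $\nu_n^*$ in total variation.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Proposition \ref{haarprop}, written on the scale of $T$.

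We next show that $\limsup_n\{\bar R_n(\pi_n^*)-V_n\}\le0$. By (\ref{risk}), the risk depends only on $\phi$. If the claim fails, there are $\epsilon>0$ and values $\phi_n$ at which the risk exceeds $V_n+\epsilon$, along a subsequence. Passing to a further subsequence, one of three cases holds.

\emph{(a) $n\phi_n$ is bounded.} On the interval $\mathcal J$ of Proposition \ref{crude}, $n\varphi$ is at least $1$ and bounded above. The last term of (\ref{new}), with (\ref{norm}), gives $\varphi\,\nu_n^*(\varphi)\ge c/\sqrt{\log n}$ on $\mathcal J$, where $c$ depends on the sequence. By Propositions \ref{train} and \ref{crude}, the risk is at most $\frac32\log n+\frac12\log\log n+O(1)$, which is eventually below $V_n$.

\emph{(b) $\phi_n$ is bounded away from $0$.} Then so is $\mathcal J$. The middle term of (\ref{new}) gives $\varphi\sqrt{1+\varphi}\,\nu_n^*(\varphi)\ge c/\sqrt{\log n}$ on $\mathcal J$, and we conclude as in (a).

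\emph{(c) $\phi_n\to0$ and $n\phi_n\to\infty$.} The first term of (\ref{new}) gives $\varphi\,\nu_n^*(\varphi)\ge\{1-o(1)\}/\log n$ on $[\phi_n/2,2\phi_n]$. Also $\nu_n^*([x,\infty))\to0$ for each $x>0$. By Propositions \ref{train} and \ref{sharp}, the risk is at most $V_n+o(1)$.

Each case is a contradiction, so the claim holds.

Now fix $0<\delta<\frac12$, and let $\nu$ be log-uniform on $[n^{-1+\delta},n^{-\delta}]$. Propositions \ref{low} and \ref{HS}, identity (\ref{comp}) and the claim give
\begin{align*}
V_n+\log(1-2\delta)-C\delta-o(1)&\le I_n(w_\delta\pi_\nu)\le\sup_\Pi I_n(\Pi)\\
&\le\inf_q\bar R_n(q)\le\bar R_n(\pi_n^*)\le V_n+o(1).
\end{align*}
Letting $\delta\to0$ proves (ii) and the first statement of (iii). By (\ref{new}) and (\ref{norm}), $\nu_n^*\ge\{1-2\delta-o(1)\}\nu$, so the total variation distance between these measures is at most $2\delta+o(1)$. Taking $\delta=\delta_n\to0$ sufficiently slowly proves the last statement.
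\end{proof}

\section{Final Comments}

Like the prior of Ramos \& Louzada (2014), the prior (\ref{new}) gives a proper posterior from two distinct observations. It also attains the optimal value of the conditional information criterion, including the constant term, with no restriction on the three parameters. Table \ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\caption{Maximal predictive risk as $n\to\infty$.}\label{tab}
\begin{tabular}{ll}
\hline
Prior & Maximal risk\\
\hline
$\pi_M$ of Ramos \& Louzada (2014) & at least $cn$\\
Reference prior $\pi_R$ & $\{2+o(1)\}\log n$\\
Any power-law prior satisfying (\ref{ramos}) & at least $(\frac32+\epsilon)\log n$, some $\epsilon>0$\\
A fixed prior from Theorem \ref{fixed} & at most $V_n+2\log\log\log n+O(1)$\\
$\pi_n^*$ & $V_n+o(1)$, the minimax value\\
\hline
\end{tabular}
\end{table}

The optimality is asymptotic and concerns the worst case over $\bt$. We have not bounded the rate of the $o(1)$ term, which may be slow, and we make no claim about the coverage of credible intervals in small samples. When the sample size is not known in advance, the priors of Theorem \ref{fixed} can be used, at an additional cost of order $\log\log\log n$ that cannot be avoided.

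\end{document}
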